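# Ill-conditionedness of discrete Gabor phase retrieval without silence

Claude

*Autonomous unpublished manuscript*

***Abstract*—The signals with which Alaifari and Wellershoff show that discrete Gabor phase retrieval is ill-conditioned contain long stretches of silence. We ask whether a fixed window that determines all nowhere vanishing signals must be well-conditioned on signals without silence. If the window may advance by more than one sample at a time, the answer is no. We construct a binary window, a large hop size and a number $\delta>0$ with the following properties. For every sufficiently large multiple $L$ of the hop size, each nowhere vanishing signal in $\mathbb C^L$ is determined up to global phase. Yet the stability constant on signals with entries of modulus in $[\delta,1]$ grows doubly exponentially in $L$.**

**For integer windows that determine all nowhere vanishing signals, this type of growth is the worst possible, and it cannot occur with hop size one. The construction also shows that no algorithm can decide, given a binary window and a hop size, whether this uniqueness property holds for all large multiples of the hop size.**

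***Index Terms*—Phase retrieval, short-time Fourier transform, stability, undecidability**

## I. Introduction and basic notions

*Discrete Gabor phase retrieval* asks for a signal $\mathbf x\in\mathbb C^L$ of which only the spectrogram is known. It arises in audio processing and in ptychography. Alaifari and Wellershoff [3] proved that its stability constants grow at least exponentially in $L$ for exponentially decaying windows. Their adversarial signals consist of two spikes separated by silence. Following [1], they therefore propose to allow one phase factor for each connected component of a graph that records where the signals are not small. Their semi-global estimate ([3, Theorem 10], from [4]) uses a lower bound on part of the ambiguity function of the window, and has an error term where that bound fails.

This leaves open how much of the ill-conditionedness is due to silence. Fix a window and pad it with zeros, as in [3, Example 4]. Exclude silence altogether, and assume that uniqueness holds. *Can the problem still be severely ill-conditioned?*

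The earlier results known to us suggest that it cannot. For signals with entries bounded above and below, and for general hop sizes, Iwen, Merhi and Perlmutter [10] give lower bounds that are polynomial in $L$. Cheng, Daubechies, Dym and Lu [6] prove linear growth for signals without large holes, provided that the local measurements already do phase retrieval on overlapping blocks. Uniqueness for almost all nowhere vanishing signals is studied in [11]. In the continuous setting, the relation between instability and disconnectedness is analysed in [1], [2], [8].

We show in section II that the growth can nevertheless be doubly exponential. The reason, established in section III, is that the ambiguities of a single binary window can simulate any algebraic recurrence defined over the integers. Section IV contains the upper bounds. They show in particular that our use of a hop size larger than the value one considered in [3] is necessary for doubly exponential growth with integer windows. Our windows are very long and contain many zeros, and we make no claim about the windows used in practice.

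### A. The discrete Gabor transform with a hop size

Fix a window $\boldsymbol\phi\in\mathbb C^N$, extended by zero, and a *hop size* $a\in\mathbb N$. A length $L$ is *admissible* if $L=aJ\ge 2N$ with $J\in\mathbb N$. Signals are indexed modulo $L$, and the measurements are

$$M_{\boldsymbol\phi}[\mathbf x](m,n):=\frac1L\Big|\sum_{\ell=0}^{N-1}\mathbf x(am+\ell)\overline{\boldsymbol\phi(\ell)}\,\mathrm e^{-2\pi\mathrm i\ell n/L}\Big|^2,\qquad m\in\mathbb Z_J,\ n\in\mathbb Z_L .$$

We call $\ell\mapsto\mathbf x(am+\ell)\overline{\boldsymbol\phi(\ell)}$ the $m$-th *segment* of $\mathbf x$. Since $L\ge2N$, the $m$-th row of the measurements and the aperiodic autocorrelation of this segment determine each other. We write $\operatorname{dist}(\mathbf x,\mathbf y):=\min_{\theta\in\mathbb R}\|\mathbf x-\mathrm e^{\mathrm i\theta}\mathbf y\|_2$.

### B. Signals without silence

For $\delta\in(0,1)$, let

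$$\mathcal C_L(\delta):=\{\mathbf x\in\mathbb C^L\mid \delta\le|\mathbf x(\ell)|\le1\text{ for all }\ell\}.$$

For two such signals and any threshold below $\delta$, the graph of [3] is connected and contains every index. Semi-global and global phase then coincide.

**Definition 1** *We say that* uniqueness holds at $L$ *if $M_{\boldsymbol\phi}[\mathbf x]=M_{\boldsymbol\phi}[\mathbf y]$ implies $\operatorname{dist}(\mathbf x,\mathbf y)=0$ for every nowhere vanishing $\mathbf x\in\mathbb C^L$ and every $\mathbf y\in\mathbb C^L$.*

**Definition 2 (Stability constant)** *We denote by $c_L(\delta)\in(0,\infty]$ the best constant in the inequality*

$$\operatorname{dist}(\mathbf x,\mathbf y)\le c_L(\delta)\,\|M_{\boldsymbol\phi}[\mathbf x]-M_{\boldsymbol\phi}[\mathbf y]\|_{\mathrm F},\qquad \mathbf x,\mathbf y\in\mathcal C_L(\delta).$$

## II. Doubly exponential ill-conditionedness

**Theorem 3 (Main Result)** *There exist $N,a\in\mathbb N$, $\boldsymbol\phi\in\{0,1\}^N$ and $\delta,c>0$ such that, for every admissible $L=aJ$, uniqueness holds at $L$ and*

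$$c\cdot 2^{2^{J-1}}\le c_L(\delta)<\infty .$$

We deduce this from a simulation theorem. A *$J$-periodic orbit* of a set $Z\subset\mathbb C^r\times\mathbb C^r$ is a sequence $(t_m)_{m\in\mathbb Z_J}$ with $(t_m,t_{m+1})\in Z$ for all $m$.

**Theorem 4** *From finitely many integer polynomials with common zero set $Z\subset\mathbb C^r\times\mathbb C^r$, one can compute $N$, $a$ and $\boldsymbol\phi\in\{0,1\}^N$ with the following properties.*

i. *If uniqueness fails at an admissible $L=aJ$, then $Z$ has a $J$-periodic orbit.*

ii. *For every compact $Z_0\subset Z$, there are $\delta,C>0$ such that the following holds. If $L=aJ$ is admissible, $\epsilon\ge0$, and $(t_m,t_m')\in Z_0$ satisfy $\|t_m'-t_{m+1}\|_\infty\le\epsilon$ for all $m\in\mathbb Z_J$, then there are $\mathbf x,\mathbf y\in\mathcal C_L(\delta)$ with*

$$\operatorname{dist}(\mathbf x,\mathbf y)\ge2\delta\qquad\text{and}\qquad\|M_{\boldsymbol\phi}[\mathbf x]-M_{\boldsymbol\phi}[\mathbf y]\|_{\mathrm F}\le C\epsilon .$$

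*In particular, uniqueness fails at an admissible $L=aJ$ if and only if $Z$ has a $J$-periodic orbit.*

**Proof of theorem 3** We use repeated squaring, the classical source of doubly exponential bounds (cf. [12, Example 13]). Write $t=(s,z,\tilde z,\omega)$ and define $Z$ by

$$z\tilde z=1,\quad 5\omega^2-6\omega+5=0,\quad \omega'=\omega,\quad s(s'-s^2)=0,\quad (2s'-1)(z'-\omega z)=0 .$$

Suppose that $Z$ has a $J$-periodic orbit. If $s_m=1/2$ for some $m$, then $s_{m+j}=2^{-2^j}$ for all $j\ge0$, which is not periodic. Hence $z_{m+1}=\omega z_m\neq0$ for all $m$, and $\omega^J=1$. This is impossible, since $\omega=(3\pm4\mathrm i)/5$ is not an algebraic integer. Thus uniqueness holds at every admissible $L$, and $c_L(\delta)<\infty$ by theorem 9 below.

Let $Z_0$ be the part of $Z$ where all coordinates have modulus at most one, and let $\omega=(3+4\mathrm i)/5$. For $0\le m\le J-2$, put

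$$t_m=(2^{-2^m},\omega^m,\omega^{-m},\omega),\qquad t'_m=(2^{-2^{m+1}},\omega^{m+1},\omega^{-m-1},\omega).$$

Put also $t_{J-1}=(0,\omega^{J-1},\omega^{1-J},\omega)$ and $t'_{J-1}=t_0$. All these pairs lie in $Z_0$, and part ii of theorem 4 applies with $\epsilon=2^{-2^{J-1}}$. □

**Theorem 5** *No algorithm decides, given $\boldsymbol\phi\in\{0,1\}^N$ and $a$, whether uniqueness holds at every admissible length. This remains true under the promise that uniqueness either holds at all admissible lengths or fails at all sufficiently large ones.*

**Proof** By Matiyasevich's theorem [13], it is undecidable whether an integer polynomial $F$ has a zero in non-negative integers. Use states $(\tau,n_1,\dots,n_r)$ and let $Z=Z_1\cup Z_2$, where

$$Z_1:\ \ \tau'=\tau+1,\ \ n_i'-n_i\in\{0,1\}\text{ for all }i;\qquad\quad Z_2:\ \ F(n)=0,\ \ \tau'=0,\ \ n'=0 .$$

This union is defined by products of integer polynomials. A periodic orbit must contain a step in $Z_2$, because $\tau$ increases otherwise. The next step in $Z_2$ then exhibits a zero of $F$ in non-negative integers. Conversely, such a zero $n$ gives a $J$-periodic orbit for every $J>\max_i n_i$. Now apply theorem 4. □

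## III. Simulating a recurrence with one window

This section proves theorem 4. On each segment, two signals with equal measurements will differ either by a constant or by the conjugation of one irreducible polynomial factor. The zeros of the window impose algebraic relations on the coefficients of that factor, and overlaps pass coefficients on to the next segment.

We draw on three known ideas. The description of Fourier phase retrieval ambiguities by irreducible factors is due to Bruck and Sodin [5] and Hayes [9]. Forcing irreducibility through the support appears in [7]. Encoding polynomial equations by projective configurations is the method of von Staudt and Mnëv [14].

### A. Arithmetic on the projective line

For $\alpha,\beta,\gamma\in\mathbb C\cup\{\infty\}$, let $\mathcal H(\alpha,\beta,\gamma)$ be the condition

$$\alpha\notin\{1,\infty\},\qquad\beta\notin\{0,1\},\qquad\gamma\notin\{0,\infty\},\qquad\gamma=(1-\alpha)\frac{\beta}{\beta-1},$$

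where the fraction equals $1$ for $\beta=\infty$. A *scheme* is a finite list of such conditions whose arguments are variables or the constants $0,\infty$. We require that every variable occurs in some condition, and that some condition has second argument $\infty$.

**Lemma 6** *One can compute a scheme, with variables including $g$, $u=(u_1,\dots,u_r)$ and $u'=(u'_1,\dots,u'_r)$, such that the following holds.*

i. *In every solution, $g,u,u'$ are finite and $(u-g,u'-g)\in Z$, where $g$ is subtracted from each coordinate.*

ii. *For every compact $Z_0\subset Z$, there is a solution depending continuously on $(t,t')\in Z_0$ in which all variables are finite, $g$ is constant, $u=t+g$ and $u'=t'+g$.*

**Proof** We encode three operations, using new auxiliary variables each time.

- The condition $\mathcal H(\alpha,\infty,\gamma)$ gives $\gamma=1-\alpha$.
- The conditions $\mathcal H(\tilde\alpha,\infty,\alpha)$, $\mathcal H(0,\tilde\beta,\beta)$ and $\mathcal H(\tilde\alpha,\tilde\beta,\gamma)$ give $\gamma=\alpha\beta$.
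- The encodings of $\beta=\alpha q$, $q'=1-q$ and $\gamma=\alpha q'$ give $\gamma=\alpha-\beta$.

Each encoding forces its inputs and output to be finite. Conversely, if these lie in $\mathbb C\setminus\{0,1\}$ and satisfy the identity, then the conditions can be solved with auxiliary values in $\mathbb C\setminus\{0,1\}$ that depend continuously on them.

For each polynomial $F$ defining $Z$, write

$$gF(u-g,u'-g)=\sum_iA_i-\sum_jB_j,$$

where the $A_i$ and $B_j$ are monic monomials of positive degree in $g,u,u'$, with repetitions allowed. Let $D\ge2$ exceed their degrees. Encode the computations of $g^D-A_1-A_2-\cdots$ and $g^D-B_1-B_2-\cdots$ by successive products and differences, and identify the two output variables. Finally, introduce $1-g$, $1-u_i$ and $1-u_i'$ as variables. These last conditions also give $g\ne0$ if we add $\mathcal H(1-g,\infty,g)$, and then part i follows.

For part ii, take $g$ large. All inputs, partial products and partial differences then have modulus at least $2$, uniformly on $Z_0$. □

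### B. Laurent polynomials

Let $d\ge7$ and $O:=\{\pm e_1,\dots,\pm e_d\}\subset\mathbb Z^d$. For a Laurent polynomial $f=\sum_z f_z\zeta^z$, put $f^*:=\sum_z\overline{f_z}\,\zeta^{-z}$. We regard a pair $X=(X^1,X^2)$ of Laurent polynomials as a polynomial with coefficients $X_z\in\mathbb C^2$. For pairs of numbers or polynomials, write $[X,Y]:=X^1Y^2-X^2Y^1$. A vector in $\mathbb C^2$ is *full* if both its entries are non-zero.

**Lemma 7** *Let $V=\sum_{p\in O}v_p\zeta^p$ with all $v_p$ full.*

i. *$V^1$ and $V^2$ are irreducible. If they are not constant multiples of each other, then $[V,X]=0$ implies $X=QV$ for a scalar Laurent polynomial $Q$.*

ii. *Let $S$ be a finite subset of a hyperplane $z_j=\mathrm{const}$. If $QV$ is supported in $S+O$, then $Q$ is supported in $S$, and $(QV)_{s+e_j}=Q_sv_{e_j}$ for $s\in S$.*

**Proof** Write $V^1=\alpha\zeta_d+W+\alpha'\zeta_d^{-1}$, where $W$ does not involve $\zeta_d$ and has $2d-2$ terms. A factor containing only one power of $\zeta_d$ divides $\alpha$ and is a unit. Any other factorisation has, up to units, the form $(F_1\zeta_d+F_0)(G_0+G_1\zeta_d^{-1})$. Then $F_1G_0=\alpha$ and $F_0G_1=\alpha'$, so all four coefficients are monomials. Hence $W=F_0G_0+F_1G_1$ has at most two terms, a contradiction. The same argument applies to $V^2$. Since $V^1$ and $V^2$ have the same support, they are either constant multiples of each other or coprime. This gives part i.

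For part ii, the extreme powers of $\zeta_j$ show that $Q$ is supported in the hyperplane. The coefficient of the highest power then gives both claims. □

### C. The window

Fix the scheme of lemma 6. Its variables and the constants $0,\infty,1$ are called *symbols*. We introduce basis vectors of $\mathbb Z^d$, called *channels*, each labelled by a symbol. The dimension $d$ is the total number of channels introduced, and exceeds $6$. Each symbol has one *home channel*. The home channels of $0,\infty,1$ are $b_1,b_2,b_3$.

A *cell* is a pair $(S,H)$ of finite sets. The elements of $H$ are its *holes*, and its *support* is $(S+O)\setminus H$. We use the following cells.

1. **Two plain cells**, each with $S=\{0\}$ and $H=\emptyset$.

2. **A hexagon for each condition of the scheme.** Take new channels $p_1,p_2,p_3$ labelled by the three arguments. With $h_i:=b_j+b_k$ for $\{i,j,k\}=\{1,2,3\}$, put
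$$S=\{b_1,b_2,b_3,\ h_1-p_1,\ h_2-p_2,\ h_3-p_3\},\qquad H=\{h_1,h_2,h_3\}.$$

3. **A sender and a receiver** for each of the pairs $(0,0)$, $(\infty,\infty)$, $(1,1)$, $(g,g)$ and $(u_i',u_i)$. Take a new channel $q$ labelled by the first symbol, and new channels $p_1,p_2,p_3$ labelled by the second. The sender has $S=\{p_1,p_2,p_3\}$ and $H=\{0\}$. The receiver has $S=\{q\}$ and $H=\emptyset$. The receiver covers the hole of the sender, and the two supports meet exactly in the three points $p_i+q$.

4. **Links.** The link of $p,q\in O$, where $q\neq\pm p$, has $S=\{p,q\}$ and $H=\{p+q\}$. Link every new channel to the home channel of its label. Take one further channel $e$ labelled $\infty$, and link both $e$ and $-e$ to $b_2$.

A sender and its receiver form one *group*, and every other cell is a group by itself. A group involves at most six channels, so its sets $S$ and $H$ lie in a common coordinate hyperplane. Translate the groups so that the sets $S+O$ of different groups have $\ell^1$-distance at least $10$. Let $G$ be the union of all these sets. When discussing a single group, we keep its untranslated coordinates.

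Next we choose the hop size. Let $f(z):=\sum_j(2j-1)z_j$. Then $f$ maps $E:=O\cup(O+e_1)$ bijectively onto the residues modulo $4d$. For $R\in\mathbb N$, put

$$\Gamma:=\{z\in\mathbb Z^d\mid f(z)\in4d\cdot\{-R,\dots,R\},\ |z_j|\le R\text{ for }j\ge2\},\qquad T:=E+\Gamma,$$

$$a:=4d(2R+1)^d,\qquad\lambda(z):=f(z)+4d\sum_{j\ge2}(2R+1)^{j-1}z_j .$$

The map $\lambda$ sends $\Gamma$ bijectively onto the multiples of $4d$ modulo $a$. Hence it sends $T$ bijectively onto $\mathbb Z_a$. The set $T$ is a union of translates of $O$, and it exhausts $\mathbb Z^d$ as $R\to\infty$. Fix $R$ such that $T$ contains all points within distance $4$ of $G$.

The *filler* is the union of $T\setminus G$ and the holes of all links and hexagons. Enumerate the filler and the supports of the non-plain cells as $\Omega_1,\dots,\Omega_K$, placing each sender directly after its receiver. Let $\Omega_{2K}$ and $\Omega_{4K}$ be the supports of the plain cells. Each point of $T$ lies in exactly one $\Omega_k$, except for the points shared by a sender and a receiver.

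Let $\Omega:=\{(z,k)\mid z\in\Omega_k\}$. Replace $\lambda(z)$ by $\lambda(z)+a\sum_jB^jz_j$, with an integer $B$ so large that $(z,k)\mapsto\lambda(z)+ak$ is injective on $\Omega-\Omega$. This does not change $\lambda$ modulo $a$. Define

$$\boldsymbol\phi:=\text{the indicator function of }\{\lambda(z)+ak\mid(z,k)\in\Omega\}.$$

Translating this set into $\{0,\dots,N-1\}$ amounts to a cyclic shift of the signals, which we ignore. All the choices above are computable. Since $N\ge a$, admissible lengths have $J\ge2$.

The map $(z,m)\mapsto\lambda(z)+am$ identifies $T\times\mathbb Z_J$ with $\mathbb Z_L$. A pair $\mathbf x,\mathbf y\in\mathbb C^L$ thus defines the $\mathbb C^2$-valued polynomials

$$X_{m,k}:=\sum_{z\in\Omega_k}(\mathbf x,\mathbf y)(z,m+k)\,\zeta^z,\qquad X_m:=\sum_k\zeta_0^kX_{m,k},$$

where $\zeta_0$ is an additional variable. Put $\{X,Y\}:=X^1(Y^1)^*-X^2(Y^2)^*$. By injectivity on $\Omega-\Omega$, the $m$-th segments of $\mathbf x$ and $\mathbf y$ have the same autocorrelation if and only if

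$$\{X_m,X_m\}=0.\tag{1}$$

### D. From an ambiguity to a periodic orbit

We prove part i of theorem 4. Let $\mathbf x$ be nowhere vanishing, with $M_{\boldsymbol\phi}[\mathbf x]=M_{\boldsymbol\phi}[\mathbf y]$ and $\operatorname{dist}(\mathbf x,\mathbf y)>0$. The last two conditions depend only on the matrix $\mathbf x\mathbf x^*-\mathbf y\mathbf y^*$. This matrix is unchanged if the pair is replaced by $(\mathbf x\cosh\theta+\mathbf y\sinh\theta,\ \mathbf x\sinh\theta+\mathbf y\cosh\theta)$. Choosing $\theta\in\mathbb R$ outside a finite set, we may assume that both signals are nowhere vanishing.

*Step 1: one factor per segment.* Fix $m$ and write $A=X_{m,2K}$ and $A'=X_{m,4K}$. For $1\le k\le K$, each of $2K-k$, $2K$ and $4K-k$ is a difference of two elements of $\{1,\dots,K,2K,4K\}$ in exactly one way. Comparing powers of $\zeta_0$ in (1) gives

$$\{A,X_{m,k}\}=\{A',A\}=\{A',X_{m,k}\}=0 .$$

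Over the field of rational functions, the pairs orthogonal to a non-zero pair under $\{\cdot,\cdot\}$ form a line. Hence $A$, $A'$ and all $X_{m,k}$ are proportional over that field, and $\{A,A\}=0$.

Let $V=\sum_{p\in O}v_p\zeta^p$ be $A$ in untranslated coordinates. Call the segment *trivial* if $V^2=\omega V^1$ for a constant $\omega$. Then $|\omega|=1$, and $\mathbf y=\omega\mathbf x$ on the whole segment.

Suppose that the segment is non-trivial. From $V^1(V^1)^*=V^2(V^2)^*$ and irreducibility, we get $V^2=\omega(V^1)^*$ with $|\omega|=1$. The ratios $r_p:=v_p^2/v_p^1$ therefore satisfy

$$r_p\,\overline{r_{-p}}=1.\tag{2}$$

By lemma 7, the polynomial of each cell $(S,H)$ is $QV$, where $Q$ has support exactly $S$. Vanishing at the holes means that

$$\sum_{s\in S,\ h-s\in O}Q_sv_{h-s}=0,\qquad h\in H.\tag{3}$$

For a link, (3) says that $v_p$ and $v_q$ are parallel. So channels with the same label have the same direction. For a hexagon, (3) reads

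$$Q_{b_j}v_{b_k}+Q_{b_k}v_{b_j}+Q_{h_i-p_i}v_{p_i}=0,\qquad\{i,j,k\}=\{1,2,3\}.\tag{4}$$

As the coefficients are non-zero, the three vectors in (4) are either all parallel or pairwise independent.

*Step 2: a non-trivial segment solves the scheme.* Suppose that two of $v_{b_1},v_{b_2},v_{b_3}$ are parallel. Equation (4) with $i=2$, for a condition with second argument $\infty$, shows that all three are parallel. By (4) and the links, all channels then have the same ratio $r$. The links of $\pm e$ and (2) give $|r|=1$. By (2) again, $r_p=r$ for all $p\in O$, so the segment is trivial. This is a contradiction.

There is consequently a unique projective coordinate in which $v_{b_1},v_{b_2},v_{b_3}$ are $0,\infty,1$. It assigns a value to each symbol. For a hexagon, define the $3\times3$ matrix $\mathsf C$ by

$$\mathsf C_{ii}=0,\qquad\mathsf C_{ij}=[v_{p_i},v_{b_k}]\quad\text{for }\{i,j,k\}=\{1,2,3\}.$$

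By (4), its off-diagonal entries are non-zero and it annihilates $(Q_{b_1},Q_{b_2},Q_{b_3})$. Let $\alpha,\beta,\gamma$ be the values of $p_1,p_2,p_3$. Non-vanishing of the off-diagonal entries is equivalent to the three exclusions in $\mathcal H$. Under these exclusions,

$$\det\mathsf C=\mathsf C_{12}\mathsf C_{23}\mathsf C_{31}+\mathsf C_{13}\mathsf C_{21}\mathsf C_{32}$$

is a non-zero multiple of $(\alpha-1)\beta+(\beta-1)\gamma$, or of $\alpha-1+\gamma$ if $\beta=\infty$. Thus

$$\mathcal H(\alpha,\beta,\gamma)\iff\mathsf C\text{ is singular and has non-zero off-diagonal entries}.\tag{5}$$

The values therefore solve the scheme.

*Step 3: consecutive segments.* The sender of segment $m$ and the corresponding receiver of segment $m+1$ contain the same pair of samples at the point $p_1+q$. This pair is parallel to $v_q$ of segment $m$ and to $v_{p_1}$ of segment $m+1$. The statement includes trivial segments, in which all pairs of samples are parallel.

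In particular, the directions of $0,\infty,1$ do not depend on $m$. If one segment were trivial, then all would be trivial with the same $\omega$, and $\mathbf y=\omega\mathbf x$. So all segments are non-trivial and use the same projective coordinate. Their solutions satisfy $g_{m+1}=g_m$ and $u_{m+1}=u_m'$, where the subscript now denotes the segment. By lemma 6, $t_m:=u_m-g_m$ is a $J$-periodic orbit. □

### E. From an approximate orbit to two signals

We prove part ii of theorem 4. Take the solutions given by part ii of lemma 6, and fix a real number $\Lambda>1$ exceeding the moduli of all their variables. The vectors

$$w(\alpha):=(\alpha+\Lambda,\ \alpha-\Lambda),\qquad w(\infty):=(1,1)$$

are full for all values that occur, and $\alpha$ is a projective coordinate for $w(\alpha)$.

For each $m\in\mathbb Z_J$, choose $\kappa^m$ among $(1,2,2)$, $(2,1,-2)$ and $(2,-2,1)$, with $\kappa^m\ne\kappa^{m+1}$. Direct computation gives

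$$\sum_i\kappa_i^m\kappa_i^{m+1}=0,\qquad\kappa_i^m\kappa_j^{m+1}+\kappa_j^m\kappa_i^{m+1}\ne0\quad(i\ne j).\tag{6}$$

Assign positive integers $\nu_p$ to the channels, all distinct except that the three channels $p_1,p_2,p_3$ of each sender share one value. Let $\mu\ge1$. For the segment $m$, use the solution at $(t_m,t_m')$ and put

$$v_p:=\mu^{\nu_p}\,w(\text{value of the label of }p)$$

for each channel $p$. If $p$ is the channel $p_i$ of a sender, multiply this by $\kappa_i^m$. Put $v_{-p}:=\sigma v_p$, where $\sigma(\alpha,\beta):=(\overline\beta,\overline\alpha)$. Then $V=\sum_{p\in O}v_p\zeta^p$ satisfies $V^2=(V^1)^*$. Its components are not constant multiples of each other, since $r_{b_1}=-1$ and $r_{b_2}=1$.

For each $k$, we construct a multiple $\tilde X_{m,k}=QV$ that is supported in $\Omega_k$ and has a full coefficient at every point of $\Omega_k$. It will depend continuously on the *parameters* $(t_m,t_m',\kappa^m,\kappa^{m+1})$, which range over a compact set independent of $J$. For the plain cells, take $Q=1$.

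*Step 1: links and hexagons.* For $\mu=1$, equation (3) has a continuous solution $Q^0$ with support exactly $S$. For a link, this holds because its two vectors are parallel. For a hexagon, (5) shows that the left and right kernels of $\mathsf C$ are lines spanned by vectors without zero entries. The right kernel supplies the $Q^0_{b_j}$, normalised by $Q^0_{b_1}=1$. Equation (4) then determines the remaining coefficients, which are non-zero.

Call $p,q$ the *generators* of a link, and the $b_i,p_i$ the generators of a hexagon. Set $\nu_{-p}:=\nu_p$, and let $\nu$ be the linear form on the span of the generators that takes the value $\nu_p$ at each generator $p$. For general $\mu$, put $Q_s:=\mu^{\nu(s)}Q_s^0$.

Consider a point $z$ receiving several terms $Q_sv_{z-s}$. Each $z-s$ is then a generator $p$ or its negative. The term carries the power $\mu^{\nu(z)}$ in the first case and $\mu^{\nu(z)+2\nu_p}$ in the second. At a hole, all terms are of the first kind, so (3) still holds.

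Two terms of the first kind meet only at holes. Indeed, they require a non-zero element of $S-S$ that is a difference of two generators. Up to sign, these elements are $p-q$ for a link, and $b_j-b_k$ and $(h_i-p_i)-b_j$ with $j\ne i$ for a hexagon. The corresponding meeting points are $p+q$ and $h_i$.

At every other point, the powers of $\mu$ are therefore distinct. Fix $\mu$ so large that one term dominates in both entries, for all parameters. Then $QV$ is full on the support of the cell.

*Step 2: senders and receivers.* For a receiver, take $Q=\mu^{-\nu_{p_1}}\zeta^q$. For a sender, take $Q=\mu^{-\nu_q}\sum_i\kappa_i^{m+1}\zeta^{p_i}$. Several terms of the sender meet only at $0$ and at the points $p_i+p_j$ with $i\neq j$. By (6), the coefficient vanishes at $0$ and is full at $p_i+p_j$.

At $p_i+q$, the sender of segment $m$ and the receiver of segment $m+1$ have the coefficients

$$\kappa_i^{m+1}w(\alpha)\qquad\text{and}\qquad\kappa_i^{m+1}w(\beta).\tag{7}$$

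Here $\alpha$ is the value of the first symbol in segment $m$, and $\beta$ is the value of the second symbol in segment $m+1$. The two vectors in (7) differ by at most $2\epsilon$ in each entry.

*Step 3: the filler on $G$.* Let $(S,H)$ be a link or a hexagon. There are full vectors $Y_h$, $h\in H$, depending continuously on the parameters, with

$$\sum_{h\in H,\ h-s\in O}[v_{h-s},Y_h]=0,\qquad s\in S.\tag{8}$$

For a link, take $Y_{p+q}=v_p$. For a hexagon, take $Y_{h_i}=\xi_iv_{p_i}$, where $\xi$ spans the left kernel of $\mathsf C$ and $\xi_1=1$. Define $W$ on $S+O$ by $W_h=\sigma Y_h$ at the holes and $W_z=0$ elsewhere.

We claim that $W$ lies in the range of the linear map $Q\mapsto(QV)|_{S+O}$, defined on polynomials supported in $S+O+O$. A pair $U$ supported in $S+O$ is orthogonal to this range exactly when it is orthogonal to all translates of $V$, that is, when

$$U^1(V^1)^*+U^2(V^2)^*=U^1V^2+U^2V^1=0 .$$

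By lemma 7, this is equivalent to $(U^1,-U^2)=PV$ with $P$ supported in $S$. For such $U$, equation (8) gives

$$\langle U,W\rangle=\sum_{s\in S}P_s\sum_{h\in H,\ h-s\in O}[v_{h-s},Y_h]=0,$$

which proves the claim. The range always has codimension $|S|$. Hence the preimage $Q$ of $W$ with least norm depends continuously on the parameters.

The polynomial $QV$ is supported within distance $2$ of $S+O$. Summing over all links and hexagons gives a multiple of $V$ that is supported in $T$, is full at their holes, and vanishes on the rest of $G$.

*Step 4: the filler outside $G$.* Every $z\in T\setminus G$ lies in a translate of $O$ contained in $T\setminus G$. If $z$ has distance at least $3$ from $G$, any translate in $T$ containing $z$ will do.

Otherwise, $z$ is close to exactly one group. Let $S$ be the union of the sets $S$ of that group, with $S\subset\{z_j=0\}$. By symmetry, assume $z_j\ge0$. The translate $z+e_j+O$ contains $z$, lies in $T$ and misses the other groups. Its points other than $z$ have positive $j$-th coordinate, and the only such points of $S+O$ are the $s+e_j$ with $s\in S$. An equality $z+e_j+p=s+e_j$ with $p\in O$ would give $z\in S+O$. So this translate misses $G$.

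Enumerate the translates contained in $T\setminus G$ as $c_i+O$, $i=1,2,\dots$, and add $\sum_i\rho^i\zeta^{c_i}V$ to the polynomial from step 3. For a fixed large $\rho$, one term dominates at each point of $T\setminus G$, uniformly in the parameters. This completes the construction of the $\tilde X_{m,k}$.

*Step 5: the signals.* For $z\in\Omega_k$, define $(\mathbf x,\mathbf y)(z,m+k)$ as the coefficient of $\tilde X_{m,k}$ at $z$, using the receiver at shared points. This defines every sample exactly once. By compactness, a fixed rescaling puts both signals in $\mathcal C_L(\delta)$, with $\delta$ independent of $J$.

The ratio $\mathbf y/\mathbf x$ takes both values $-1$ and $1$ in a plain cell. Since $|1+\mathrm e^{\mathrm i\theta}|^2+|1-\mathrm e^{\mathrm i\theta}|^2=4$, we obtain $\operatorname{dist}(\mathbf x,\mathbf y)\ge2\delta$.

The polynomial $\tilde X_m:=\sum_k\zeta_0^k\tilde X_{m,k}$, rescaled in the same way, is a multiple of $(V^1,(V^1)^*)$. Its components therefore have equal modulus on the unit torus. By (7), $X_m-\tilde X_m$ has a bounded number of non-zero coefficients, each of size $O(\epsilon)$. The measurements are values of $|X_m^1|^2/L$ and $|X_m^2|^2/L$ on that torus. So each of the $JL$ entries of $M_{\boldsymbol\phi}[\mathbf x]-M_{\boldsymbol\phi}[\mathbf y]$ is $O(\epsilon/L)$, and the Frobenius norm is at most $C\epsilon$. □

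## IV. Limits to the ill-conditionedness

We use the following consequence of a theorem of Jeronimo, Perrucci and Tsigaridas.

**Theorem 8 (Theorem 1 in [12])** *Let a non-empty compact subset of $\mathbb R^n$, $n\ge2$, be defined by $m$ polynomial equations and non-strict inequalities. Suppose that these polynomials and a further polynomial $\Phi$ have integer coefficients of modulus at most $H$, and degrees at most an even number $D$. If the minimum of $\Phi$ on the set is positive, then it is at least*

$$\big(2^{4-n/2}\max\{H,2n+2m\}\,D^n\big)^{-n2^nD^n}.$$

**Theorem 9** *Let $\boldsymbol\phi\in\mathbb Z^N$, $a\in\mathbb N$ and $\delta\in(0,1)$. There is $C>0$ such that the following holds for every admissible $L$ at which uniqueness holds.*

i. $c_L(\delta)\le\exp(\exp(CL))$.

ii. *If $a=1$, then $c_L(\delta)\le\exp(L^C)$.*

**Proof** We may assume that $1/\delta\in\mathbb N$ and $\boldsymbol\phi(0)\boldsymbol\phi(N-1)\ne0$. Uniqueness then forces $N\ge2$.

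Let $\mathbf x,\mathbf y\in\mathcal C_L(\delta)$ have positive distance, and normalise the phase of $\mathbf y$ so that $\mathbf y(0)/\mathbf x(0)>0$. Write $\mathbf y=(1+\tau\rho)\mathbf x$ pointwise, with $\|\rho\|_\infty=1$ and $\tau>0$. Then

$$0\le\tau\le2/\delta,\qquad\rho(0)\in\mathbb R,\qquad1+\tau\rho(0)\ge0.\tag{9}$$

For $0\le k<N$ and $m\in\mathbb Z_J$, put

$$f_k(\ell):=\rho(\ell+k)+\overline{\rho(\ell)}+\tau\rho(\ell+k)\overline{\rho(\ell)},\qquad\Delta_k(\ell):=f_k(\ell)\,\mathbf x(\ell+k)\overline{\mathbf x(\ell)},$$

$$E_{m,k}:=\sum_i\boldsymbol\phi(i)\boldsymbol\phi(i+k)\Delta_k(am+i),\qquad\eta^2:=\sum_{m,k}|E_{m,k}|^2 .$$

The numbers $\tau E_{m,k}$ are the differences of the autocorrelations. Plancherel's theorem gives $\|M_{\boldsymbol\phi}[\mathbf x]-M_{\boldsymbol\phi}[\mathbf y]\|_{\mathrm F}\ge\tau\eta/\sqrt L$, while $\operatorname{dist}(\mathbf x,\mathbf y)\le\tau\sqrt L$. It thus suffices to bound $\eta$ from below. We use the following fact.

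$(*)$ *If $\mathbf x$ is nowhere vanishing, $\rho\neq0$ and (9) holds, then $\eta>0$.*

Indeed, suppose that $\eta=0$. If $\tau>0$, uniqueness makes $1+\tau\rho$ a unimodular constant, which equals $1$ by (9). If $\tau=0$, the signals $(1\pm\theta\rho)\mathbf x$ have equal measurements. For small $\theta>0$, their ratio is then a unimodular constant that is positive at $0$. In both cases $\rho=0$, a contradiction.

For part i, apply theorem 8 to $\eta^2$ on the set defined by (9), $\mathbf x\in\mathcal C_L(\delta)$, $\|\rho\|_\infty\le1$ and $\|\rho\|_2\ge1$. There are $4L+1$ real variables, the degrees are at most $10$, and the coefficients and the number of constraints are $O(L)$.

For part ii, we reduce to a bounded number of variables. Write $A\lesssim B$ for $|A|\le C^LB$, with $C$ depending only on $\boldsymbol\phi$ and $\delta$. We may assume that $\eta\le C_0^{-L}$ for a large constant $C_0$. Only those $k$ matter for which $\psi_k(z):=\sum_i\boldsymbol\phi(i)\boldsymbol\phi(i+k)z^i$ is non-zero, and we consider no others.

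Fix a common multiple $P_0$ of $2(N-1)$ and of the orders of all roots of unity that are zeros of some $\psi_k$. Put $P:=\gcd(P_0,L)$. A non-zero value of $\psi_k$ at an $L$-th root of unity is an algebraic integer with at most $L$ conjugates, all bounded. Its modulus is therefore at least $C^{-L}$. By Fourier inversion, $\Delta_k$ varies by $\lesssim\eta$ on each residue class modulo $P$.

Let $N'=N-1$. Since $\psi_{N'}$ is a non-zero constant, $f_{N'}\lesssim\eta$. Moreover, $|1+\tau\rho|\ge\delta$ and

$$\big(\rho(\ell+2N')-\rho(\ell)\big)\,\overline{\big(1+\tau\rho(\ell+N')\big)}=f_{N'}(\ell+N')-\overline{f_{N'}(\ell)} .$$

Hence $\rho$ and all the $f_k$ also vary by $\lesssim\eta$ on each class modulo $P$.

For $0\le j<P$, call $(k,j)$ *strong* if $|f_k(j)|\ge\sqrt\eta$. In that case, $\mathbf x(\ell+k)\overline{\mathbf x(\ell)}$ varies by $\lesssim\sqrt\eta$ on the class of $j$. Let $\omega_{k,j}$ be its phase factor at $\ell=j$. For each $j\in\mathbb Z_P$, let $b_j$ be the geometric mean of $|\mathbf x|$ on the class of $j$. For strong pairs, we obtain

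$$\mathbf x(\ell+k)\overline{\mathbf x(\ell)}-b_{j+k}b_j\omega_{k,j}\lesssim\sqrt\eta,\qquad\ell\equiv j\pmod P .$$

Form the graph on $\mathbb Z_L$ with an edge from $\ell$ to $\ell+k$, labelled $\omega_{k,j}$, whenever $\ell\equiv j\pmod P$ and $(k,j)$ is strong.

Now regard $\tau$, the $b_j$, the $\omega_{k,j}$ and a $P$-periodic sequence $\rho$ as unknowns. Their number is bounded independently of $L$. Restrict them by (9) and by

$$\delta\le b_j\le1,\qquad|\omega_{k,j}|=1,\qquad|\rho(j)|\le1,\qquad\sum_{j<P}|\rho(j)|^2\ge\tfrac14 .$$

Consider three families of equations:

- $f_k(j)=0$ for every pair that is not strong;
- $E_{m,k}=0$ for $0\le m<P$, with the products of entries of $\mathbf x$ replaced by $b_{j+k}b_j\omega_{k,j}$ for strong pairs and the other terms omitted;
- the product of the labels around each simple cycle of the underlying undirected graph equals $1$, where loops are included and labels are conjugated on edges traversed backwards.

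There are at most $L^C$ distinct equations. The sum $\Phi$ of the squared moduli of their residuals is an integer polynomial of degree $O(L)$ with coefficients $\lesssim1$. By the estimates above, it takes a value $\lesssim\eta$ on the constraint set.

It has no zero there. At a zero, the cycle equations would give a unimodular sequence $\chi$ on $\mathbb Z_L$ with $\chi(\ell+k)\overline{\chi(\ell)}=\omega_{k,j}$ along every edge. The signal $\ell\mapsto b_\ell\chi(\ell)$ would then contradict $(*)$. Theorem 8 now gives $\min\Phi\ge\exp(-L^C)$, which proves part ii after enlarging $C$. □

**Remark 10** *For the window of theorem 3, $\log\log c_L(\delta)$ is therefore of exact order $L$. We do not know the smallest hop size that allows such growth for an integer window, nor whether the bound for hop size one can be improved to a polynomial.*
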